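\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{A Short Proof of Linear Convergence for\\
Inexact Decentralized Dual Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
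\maketitle

\begin{abstract}
Li and Su proved that the inexact decentralized dual gradient tracking
method (iDDGT) converges linearly over directed graphs, with no rank
condition on the constraint matrix. Their proof couples four error
sequences through a $4\times4$ matrix and locates the largest root of its
characteristic polynomial. We obtain the same rate, under the same
assumptions, by one short induction. The tracking variable is eliminated,
and the remaining work is to sum the series $\sum_j jr^j$. The proof also
gives an explicit constant. It covers every step-size for which the stated
rate is below one. A two-agent example shows that the maximum printed in
the original step-size condition must be read as a minimum.
\end{abstract}

\begin{IEEEkeywords}
Constraint-coupled optimization, gradient tracking, inexact oracle,
linear convergence.
\end{IEEEkeywords}

\section{Introduction}
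Resource allocation and vertical federated learning both lead to problems
in which agents keep their own variables but share one linear constraint:
\begin{equation}\label{P1}\tag{P1}
  \min_{x_i\in\R^{d_i}}\ \sum_{i=1}^n f_i(x_i)
  \qquad\text{s.t.}\qquad \sum_{i=1}^n A_ix_i=b .
\end{equation}
Only agent $i$ knows $f_i$ and $A_i\in\R^{p\times d_i}$, all agents know
$b\in\R^p$, and messages travel along a directed graph. We assume that
\eqref{P1} is feasible.

The dual of \eqref{P1} is a consensus problem, to which gradient tracking
\cite{QL,NOS} can be applied. Zhang, You and Cai \cite{ZYC} did so for
$A_i=I$ with exact dual gradients. The method iDDGT of Li and Su \cite{LS}
allows general $A_i$ and inexact local solves. Their main result
\cite[Theorem~1]{LS} is an explicit linear rate, valid whenever the local
errors decay geometrically.

The proof in \cite{LS}, which is the only one we know for this theorem,
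follows the comparison-matrix method of \cite{QL}. It has three laborious
parts.
\begin{enumerate}
\item Coupled recursions are derived for the tracking error, the consensus
error, the dual increment and the dual optimality error.
\item The resulting $4\times4$ system is unrolled, together with its input
of oracle errors.
\item The Perron root of the system is bounded through estimates on a
quartic polynomial.
\end{enumerate}
For unconstrained gradient tracking, other available routes are the
small-gain theorem applied to a cycle of error sequences \cite{NOS},
weighted Lyapunov functions \cite{Alg,ACS}, and frequency-domain analysis
on undirected graphs \cite{TCX}. Those results concern strongly convex
problems with exact or unbiased gradients, and do not directly give the
theorem of \cite{LS}.

This note makes two contributions.
\begin{enumerate}
\item We prove the theorem of \cite{LS}, with its rate unchanged, without
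any of the three parts above. No comparison matrix or Lyapunov function is
constructed, and the tracking error is never estimated. The only results
imported are two textbook inequalities for convex functions and the
standard contraction property of the mixing matrix.
\item We make the constant in the bound explicit, and we correct a
misprint in the step-size condition.
\end{enumerate}

The individual ingredients have precedents. Treating the network average
as an inexact centralized gradient method is standard
\cite{YLY,QL}, and restricting the dual to the column space of the
constraint matrix is taken from \cite{LS}. Explicit unrolling of the
tracking dynamics is used by Koloskova, Lin and Stich \cite{KLS}. Our
formula \eqref{disagreement} is, after summation by parts, the counterpart
for iDDGT of the convolution formula of Alghunaim, Cai and Sayed
\cite[Lemma~3]{ACS}. Propagating a geometric bound around a feedback loop
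is the idea behind the small-gain argument of \cite{NOS}. What we add is
the observation that these ingredients close in a single induction, at
exactly the rate of \cite{LS}.

\section{Preliminaries}
\textit{Notations:} We write $\norm{\cdot}$ for the Euclidean norm and the
induced matrix norm. For a nonzero matrix $B$, the largest and the smallest
nonzero singular values are $\os(B)$ and $\us(B)$, and the column space is
$\Col(B)$. For $w\in\R^p$, the vector $\one w=\one_n\otimes w$ stacks $n$
copies of $w$. The orthogonal projection onto such vectors is
$\bJ=\frac1n\one_n\one_n^\top\otimes I_p$.

Lemma~\ref{lem:convex} is quoted from a textbook. The other two lemmas are
proved in the Appendix.

\begin{lemma}[{\cite[Theorems 2.1.5 and 2.1.10]{Nes}}]\label{lem:convex}
If $f:\R^d\to\R$ is $\mu$-strongly convex and $l$-smooth, then for all
$x,y\in\R^d$,
\[
  \mu\norm{x-y}\le\norm{\nabla f(x)-\nabla f(y)},\qquad
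  \langle\nabla f(x)-\nabla f(y),x-y\rangle
  \ge\tfrac1l\norm{\nabla f(x)-\nabla f(y)}^2 .
\]
\end{lemma}

\section{Algorithm Design}
This section recalls the setting and the algorithm of \cite{LS}.

\begin{assumption}\label{as:f}
Each $f_i$ is $\mu_i$-strongly convex and $l_i$-smooth on $\R^{d_i}$, with
$\mu_i,l_i>0$.
\end{assumption}

Stack the $x_i$ into $\bx$. Then $f(\bx)=\sum_if_i(x_i)$ is $\mu$-strongly
convex and $l$-smooth, where $\mu=\min_i\mu_i$ and $l=\max_il_i$. Put
$A=[A_1,\dots,A_n]$, $\bA=\operatorname{diag}(A_1,\dots,A_n)$ and
$\bb=\frac1n\one b$. As in \cite{LS}, $A\ne0$, so that $\us(A)$ is defined.
We use three constants:
\[
  c=\frac{\os(\bA)}{\mu},\qquad
  L=c\,\os(\bA)=\frac{\os^2(\bA)}{\mu},\qquad
  m=\frac{\us^2(A)}{nl}.
\]
Since $A=(\one_n^\top\otimes I_p)\bA$, we have
$\us^2(A)\le n\os^2(\bA)$, and therefore $m\le L$.

For $\bl\in\R^{np}$, let $\bx^*(\bl)$ be the minimizer of
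$f(\bx)+\bl^\top(\bA\bx-\bb)$. It is characterized by
$\nabla f(\bx^*(\bl))=-\bA^\top\bl$, so Lemma~\ref{lem:convex} gives
\begin{equation}\label{lip}
  \norm{\bx^*(\bl)-\bx^*(\bl')}\le c\norm{\bl-\bl'} .
\end{equation}

Let $\bx^*$ be the solution of \eqref{P1}. The gradient $\nabla f(\bx^*)$
is orthogonal to $\ker A$, so it equals $-A^\top\lambda^*$ for some
$\lambda^*\in\Col(A)$. Define
\[
  \bl^*=\one\lambda^*,\qquad \mathcal S=\{\one w: w\in\Col(A)\}.
\]
From the identities $\bA^\top\one w=A^\top w$ and
$\bJ\bA\bx=\frac1n\one(A\bx)$ we get
\begin{equation}\label{facts}
  \bx^*(\bl^*)=\bx^*,\qquad \bJ\bA\bx^*=\bb,\qquad
  \bJ\bA\bx\in\mathcal S\ \text{ for all }\bx .
\end{equation}

Centralized dual ascent maps $\bl\in\mathcal S$ to
$\bl+\beta\bJ\bA(\bx^*(\bl)-\bx^*)$. The classical estimate for a strongly
monotone Lipschitz operator shows that this step reduces the distance to
$\bl^*$.

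\begin{lemma}\label{lem:DA}
Let Assumption~\ref{as:f} hold and let $0<\beta\le m/(3L^2)$. If
$\bu\in\mathcal S$ and $\by=\bx^*(\bl^*+\bu)$, then
\[
  \norm{\bu+\beta\bJ\bA(\by-\bx^*)}\le\left(1-\tfrac56\beta m\right)\norm{\bu}.
\]
\end{lemma}

iDDGT is a decentralized and inexact version of dual ascent. It takes a
mixing matrix $W$, a step-size $\beta>0$ and tolerances $\delta_k\ge0$.
With $\bW=W\otimes I_p$, it starts from $\bx^0=0$, $\bz^0=-\bb$, $\bl^0=0$
and, for $k\ge0$, computes
\begin{subequations}\label{alg}
\begin{align}
  &\text{any }\bx^{k+1}\text{ with }
    \norm{\bx^{k+1}-\bx^*(\bl^k)}\le\delta_{k+1},\label{alg-x}\\
  &\bz^{k+1}=\bW\bz^k+\bA(\bx^{k+1}-\bx^k),\label{alg-z}\\
  &\bl^{k+1}=\bW(\bl^k+\beta\bz^{k+1}).\label{alg-l}
\end{align}
\end{subequations}

\section{Convergence Analysis}
\begin{assumption}\label{as:W}
The matrix $W$ is doubly stochastic and primitive, and $W_{ii}>0$ for
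every $i$.
\end{assumption}

Under Assumption~\ref{as:W}, $\bJ\bW=\bW\bJ=\bJ$ and
$\sigma=\norm{\bW-\bJ}<1$.\footnote{This is standard. The matrix $W^\top W$
is symmetric, doubly stochastic, and entrywise at least $(\min_iW_{ii})W$.
It is therefore primitive, and the Perron--Frobenius theorem gives
$\sigma^2=\|W^\top W-\frac1n\one_n\one_n^\top\|<1$.}
Split the dual error $\bl^k-\bl^*$ into its mean and its disagreement,
\[
  \bu^k=\bJ\bl^k-\bl^*,\qquad \bv^k=\bl^k-\bJ\bl^k .
\]
Since \eqref{alg-z} and \eqref{alg-l} are linear, both parts can be
expressed without $\bz$.

\begin{lemma}\label{lem:unroll}
Let Assumptions~\ref{as:f} and~\ref{as:W} hold. For every $k\ge0$ we have
$\bu^k\in\mathcal S$ and
\begin{align}
  \bu^{k+1}&=\bu^k+\beta\bJ\bA(\bx^{k+1}-\bx^*),\label{mean}\\
  \bv^k&=\beta\sum_{j=1}^k j\,(\bW-\bJ)^j\bA(\bx^{k+1-j}-\bx^{k-j}).
  \label{disagreement}
\end{align}
\end{lemma}

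We can now prove \cite[Theorem~1]{LS}, with an explicit constant.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:f} and~\ref{as:W} hold, let
$\delta_{k+1}=\gamma\delta_k$ for all $k\ge0$ with $\gamma\in(0,1)$, and let
\begin{equation}\label{step}
  0<\beta<\frac{(1-\sigma)^2m}{16L^2}
  =\frac{(1-\sigma)^2\us^2(A)\mu^2}{16\,\os^4(\bA)\,nl}.
\end{equation}
Then
\[
  \theta=\max\left\{1-\frac{\beta\us^2(A)}{2nl},\
  \sigma+4\sqrt{\beta\frac{\os^4(\bA)\,nl}{\us^2(A)\mu^2}},\ \gamma\right\}
\]
lies in $(0,1)$, and $\norm{\bx^k-\bx^*}=\mathcal O(\theta^k)$. More
precisely, $\norm{\bx^{k+1}-\bx^*}\le2C\theta^k$ for all $k\ge0$, where
$C=\max\{\norm{\bx^*},\ c\norm{\bl^*},\ 12L\delta_1/m\}$.
\end{theorem}

\begin{proof}
In our notation,
$\theta=\max\{1-\beta m/2,\ \sigma+4L\sqrt{\beta/m},\ \gamma\}$. By
\eqref{step}, $\theta\in(0,1)$ and Lemma~\ref{lem:DA} applies. We show by
induction on $k$ that
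\begin{equation}\label{IH}
  \norm{\bx^k-\bx^*}\le2C\theta^{k-1}
  \qquad\text{and}\qquad c\norm{\bu^k}\le C\theta^k .
\end{equation}
For $k=0$ this follows from $\bx^0=0$ and $\bu^0=-\bl^*$. Suppose that
\eqref{IH} holds at $0,\dots,k$.

For $1\le j\le k$, the triangle inequality gives
$\norm{\bx^{k+1-j}-\bx^{k-j}}\le4C\theta^{k-j-1}$. Insert this in
\eqref{disagreement}, and use $\sum_{j\ge1}jr^j=r/(1-r)^2$ with
$r=\sigma/\theta<1$. Since $(\theta-\sigma)^2\ge16L^2\beta/m$,
\[
  c\norm{\bv^k}
  \le4\beta LC\theta^{k-1}\sum_{j\ge1}j\Big(\frac\sigma\theta\Big)^j
  =\frac{4\beta L\sigma}{(\theta-\sigma)^2}\,C\theta^k
  \le\frac{m}{4L}\,C\theta^k .
\]
Let $\by=\bx^*(\bJ\bl^k)=\bx^*(\bl^*+\bu^k)$ be the point that exact
centralized dual ascent would compute at $\bJ\bl^k$. We have
$\delta_{k+1}=\gamma^k\delta_1\le\frac{m}{12L}C\theta^k$, so \eqref{alg-x}
and \eqref{lip} give
\begin{equation}\label{oracle}
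  \norm{\bx^{k+1}-\by}\le\delta_{k+1}+c\norm{\bv^k}
  \le\frac{m}{3L}\,C\theta^k .
\end{equation}
Both halves of \eqref{IH} at $k+1$ follow from \eqref{oracle}. By
\eqref{lip} and $m\le L$,
\[
  \norm{\bx^{k+1}-\bx^*}\le\norm{\bx^{k+1}-\by}+c\norm{\bu^k}\le2C\theta^k .
\]
By \eqref{mean} and Lemma~\ref{lem:DA},
\begin{align*}
  c\norm{\bu^{k+1}}
  &\le c\norm{\bu^k+\beta\bJ\bA(\by-\bx^*)}+\beta L\norm{\bx^{k+1}-\by}\\
  &\le\left(1-\tfrac56\beta m+\tfrac13\beta m\right)C\theta^k
   =\left(1-\tfrac12\beta m\right)C\theta^k\le C\theta^{k+1}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The proof explains the three entries of $\theta$. The second makes the
disagreement small, the third makes the local error small, and the first
is the contraction of dual ascent that remains after paying for both.
Coincidences among the three entries need no separate treatment.
\end{remark}

\begin{remark}\label{rem:max}
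The step-size condition printed in \cite{LS} is
$0<\beta<\max\{1/L,\ (1-\sigma)^2m/(16L^2)\}$. The proof there uses both
bounds, so a minimum is intended. Since $m\le L$, that minimum is the
second bound, which is \eqref{step}. Moreover, for $\beta>0$, condition
\eqref{step} is \emph{equivalent} to $\theta<1$. Theorem~\ref{thm}
therefore covers every case in which the conclusion stated in \cite{LS}
can hold.
\end{remark}

\section{Numerical Example}
The following example, which can be checked by hand, shows that iDDGT may
diverge if the maximum in Remark~\ref{rem:max} is read literally. It uses
a two-agent matrix with a negative eigenvalue, as in
\cite[Section~3.2]{ACS}. Take $n=2$, scalar variables, $A_1=A_2=1$, $b=0$,
and
\[
  f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=\tfrac12(x+1)^2,\qquad
  W=\frac18\begin{bmatrix}1&7\\7&1\end{bmatrix},\qquad \beta=\tfrac23 .
\]
Both assumptions hold, and $\beta<1/L=1$. Solve the subproblems exactly,
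so that $\bx^{k+1}=\bx^*-\bl^k$ with $\bx^*=(1,-1)^\top$. Eliminating
$\bz$ from \eqref{alg} gives
\[
  \bl^{k+1}-2W\bl^k+W^2\bl^{k-1}=-\beta W(\bl^k-\bl^{k-1}),\qquad k\ge1 .
\]
Since $(1,-1)W=-\frac34(1,-1)$, the difference
$\Delta_k=\lambda_1^k-\lambda_2^k$ satisfies
\[
  \Delta_{k+1}=-\Delta_k-\tfrac{17}{16}\Delta_{k-1},\qquad
  \Delta_0=0,\quad\Delta_1=-1 .
\]
Both characteristic roots have modulus $\sqrt{17}/4>1$. Hence $\Delta_k$
is unbounded, and so is $\bx^k$.

\section{Conclusion}
We have derived the linear rate of iDDGT from one induction. If the past
primal errors obey a geometric bound, then the current iteration is a step
of centralized dual ascent with the small error \eqref{oracle}, and such a
step extends the bound by one iteration. The network enters the estimates
only through the series $\sum_jj(\sigma/\theta)^j$, and no rank condition
on $A$ is needed.

\appendix
\begin{proof}[Proof of Lemma~\ref{lem:DA}]
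Write $\bu=\one w$ with $w\in\Col(A)$. Then
$\norm{\bA^\top\bu}^2=\norm{A^\top w}^2\ge\us^2(A)\norm{w}^2=ml\norm{\bu}^2$.
Since $\bJ\bu=\bu$ and $\nabla f(\by)-\nabla f(\bx^*)=-\bA^\top\bu$,
Lemma~\ref{lem:convex} gives
\[
  \langle\bu,\bJ\bA(\by-\bx^*)\rangle=\langle\bA^\top\bu,\by-\bx^*\rangle
  \le-\tfrac1l\norm{\bA^\top\bu}^2\le-m\norm{\bu}^2 .
\]
Also $\norm{\bJ\bA(\by-\bx^*)}\le L\norm{\bu}$ by \eqref{lip}. Expanding
the square and using $\beta L^2\le m/3$, we obtain
\[
  \norm{\bu+\beta\bJ\bA(\by-\bx^*)}^2
  \le(1-2\beta m+\beta^2L^2)\norm{\bu}^2
  \le\left(1-\tfrac56\beta m\right)^2\norm{\bu}^2 .
\]
Since $\beta m\le m^2/(3L^2)\le\frac13$, taking square roots gives the
claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unroll}]
Since $\bW\bb=\bb$ and $\bl^0=0$, unrolling \eqref{alg-z} and
\eqref{alg-l} gives
\[
  \bz^t=-\bb+\sum_{s=1}^t\bW^{t-s}\bA(\bx^s-\bx^{s-1}),\qquad
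  \bl^k=\beta\sum_{t=1}^k\bW^{k+1-t}\bz^t .
\]
Multiplying the first sum by $\bJ$ makes it telescope, so
$\bJ\bz^t=\bJ\bA\bx^t-\bb=\bJ\bA(\bx^t-\bx^*)$ by \eqref{facts}.
Multiplying \eqref{alg-l} by $\bJ$ now gives \eqref{mean}. As
$\bu^0=-\bl^*\in\mathcal S$, \eqref{mean} and \eqref{facts} show that
$\bu^k\in\mathcal S$ for all $k$.

Next substitute the first sum into the second. The term with index $s$
occurs once for each $t=s,\dots,k$, always with the factor $\bW^{k+1-s}$.
With $j=k+1-s$ this gives
\[
  \bl^k=-\beta k\bb+\beta\sum_{j=1}^kj\,\bW^j\bA(\bx^{k+1-j}-\bx^{k-j}).
\]
Multiply by $I-\bJ$. Since $(I-\bJ)\bb=0$ and
$(I-\bJ)\bW^j=(\bW-\bJ)^j$ for $j\ge1$, we obtain \eqref{disagreement}.
\end{proof}
\end{document}
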